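# Sharp Error Bounds for the H-Weighted Nearest Correlation Matrix Problem with Zero Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [9], Qi and Sun showed that, when all weights are positive, the KKT residual of the H-weighted nearest correlation matrix problem locally bounds the error with exponent one. They also observed that their second-order condition may or may not survive zero weights. We determine the worst case. If at most $m\ge1$ off-diagonal pairs have weight zero, then a local error bound holds with exponent $1/(2^{\lceil m/2\rceil+1}-1)$ and a constant depending on the data. No larger exponent is valid for all such problems. Over all problems of order $n\ge4$, the best exponent is $1/(2^{n-2}-1)$. We also find the best exponents for one exact augmented Lagrangian step and for the replacement of zero weights by small positive ones. The main ingredient concerns positive semidefinite completion with unit diagonal: its worst Hölder exponent is $2^{-\lceil m/2\rceil}$ with at most $m$ unspecified pairs, and $2^{-(n-3)}$ in order $n\ge4$.

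**AMS subject classifications.** 15A83, 90C22, 90C25, 90C31

## 1 Introduction

In [9], Qi and Sun developed an augmented Lagrangian method for the following problem of Higham [6]:

$$\begin{array}{ll}\min&\frac12\|H\circ(X-G)\|^2\\ \text{s.t.}&\operatorname{diag}(X)=e,\quad X\in\mathcal S^n_+ .\end{array}\tag{1}$$

Here $G$ and $H$ belong to the space $\mathcal S^n$ of symmetric matrices, $\mathcal S^n_+$ is the positive semidefinite cone, $\circ$ is the entrywise product, $\|\cdot\|$ is the Frobenius norm, and $e=(1,\dots,1)^T$. With $\mathcal Q(X):=H\circ H\circ X$, the KKT points of (1) are the zeros of

$$F(X,y,Z):=\big(\mathcal Q(X-G)-\operatorname{Diag}(y)-Z,\ \ e-\operatorname{diag}(X),\ \ Z-(Z-X)_+\big),$$

where $(\cdot)_+$ is the projection onto $\mathcal S^n_+$.

The analysis in [9] assumes that every $H_{ij}$ is positive. The strong second-order sufficient condition then holds, and near the KKT point the error is $O(\|F\|)$ [9, Prop. 2.5]. This estimate yields the convergence rate of the method and justifies its stopping test. An unknown correlation, however, calls for weight zero. Qi and Sun gave a $4\times4$ example in which their condition survives one zero weight and fails with three [9, Example 2.3].

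How much of the error bound remains when some weights vanish? From now on we assume only that $H_{ij}\ge0$, and we let $m$ be the number of pairs $i<j$ with $H_{ij}=0$. We prove that the distance to the set of KKT points is

$$O\big(\|F\|^{1/(2^{d+1}-1)}\big),\qquad\text{where}\quad d\le\lceil m/2\rceil\quad\text{and}\quad d\le\max\{1,n-3\}.\tag{2}$$

The first bound on $d$ gives the best possible exponent for every $m\ge1$, and the second does so for every $n\ge4$. The worst exponent is therefore $1/3$ with up to two zero weights, $1/7$ with up to four, and $1/15$ with up to six.

The loss is visible in small problems. We construct one with $n=26$, $m=11$ and a unique solution, in which a feasible matrix has KKT residual below $10^{-19}$ although one of its entries is wrong by $1/8$.

Cui, Sun and Toh [3] proved fast convergence of the KKT residuals of the augmented Lagrangian method under dual quadratic growth, without a Lipschitz error bound. Our question is what a small residual then says about $X$. The general tool is Sturm's theorem [10]; see also [5, Sec. 4.5]. Suppose that an affine space $\mathcal L$ meets $\mathcal S^n_+$ and that the system has singularity degree $s$, meaning that it needs $s$ steps of facial reduction [1]. Then, on bounded subsets of $\mathcal S^n_+$,

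$$\operatorname{dist}(X,\mathcal L\cap\mathcal S^n_+)=O\big(\operatorname{dist}(X,\mathcal L)^{2^{-s}}\big).\tag{3}$$

In a general linear matrix inequality every unknown can cost a square root, as in the familiar chain $x_1^2\le0$, $x_{j+1}^2\le x_j$. Thus $m$ unknowns can give the exponent $2^{-m}$. Our main task is to prove that, when the unknowns are entries of the matrix, each square root after the first uses up two of them on average.

The closest earlier work concerns completion problems. Their singularity degree is at most one for chordal patterns [4]. Tanigawa [11] proved the converse, and constructed patterns of treewidth three with singularity degree at least $\lfloor(n-1)/3\rfloor$. A lower bound on $s$ does not by itself show that (3) is tight. Our second example attains the exponent $2^{-(n-3)}$, and hence raises Tanigawa's bound to $n-3$, still with treewidth at most three. Sharp singularity degree bounds for a different structured class were recently found by Hu [7], and a cube-root relation between KKT residual and error appears for a small linear semidefinite program in Jiang [8]. We know of no earlier sharp bound in terms of the number of unspecified entries.

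Section 2 defines the integer $d$ in (2) and derives error bounds from it. Section 3 proves the two bounds on $d$. Section 4 constructs the extremal examples and states the resulting optimal exponents. Section 5 contains closing remarks.

## 2 Error Bounds in the Presence of Zero Weights

This section adapts facial reduction and Sturm's argument to (1). We count only those reduction steps that restrict the unweighted entries. The letter $C$ denotes constants that may depend on $G$ and $H$.

### 2.1 The Depth of a Problem

Let $\mathcal X$ be the solution set of (1), and put

$$V_0:=\{B\in\mathcal S^n\mid \operatorname{diag}(B)=0,\ H\circ B=0\},\qquad \dim V_0=m .$$

Choose $\widehat X\in\mathcal X$ of maximal rank, and let $K:=\ker\widehat X$ and $\mathcal L:=\widehat X+V_0$. The objective is strictly convex in $H\circ X$, so $\mathcal X=\mathcal L\cap\mathcal S^n_+$. Every feasible completion problem with unit diagonal arises in this way, by taking $G$ to be one of its completions.

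Since $I$ is feasible, each $\overline X\in\mathcal X$ has multipliers $(\bar y,\overline Z)$. The equation $\overline Z\,\overline X=0$ gives

$$\bar y_i=\sum_jH_{ij}^2(\overline X_{ij}-G_{ij})\overline X_{ij},\qquad \overline Z=\mathcal Q(\overline X-G)-\operatorname{Diag}(\bar y).\tag{4}$$

These expressions involve only weighted entries. Hence the KKT set is $\mathcal X\times\{(\bar y,\overline Z)\}$.

Put $W_0:=\{0\}$. For $j=1,2,\dots$, choose $S_j$ of maximal rank in the convex cone

$$\mathcal K_j:=\{S\succeq0\mid \operatorname{range}S\subseteq K,\ S\perp V_{j-1}\},$$

and set

$$W_j:=\operatorname{range}S_j,\qquad V_j:=\{B\in V_{j-1}\mid BW_j=0\}.$$

The space $W_j$ contains the range of every member of $\mathcal K_j$, and $W_j\subseteq W_{j+1}$. The *depth* $d$ of the problem is the least $j\ge0$ with $V_{j+1}=V_j$. Thus

$$V_0\supsetneq V_1\supsetneq\dots\supsetneq V_d,\qquad W_0\subsetneq W_1\subsetneq\dots\subsetneq W_d\subseteq K.\tag{5}$$

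**Lemma 2.1** *We have $W_{d+1}=K$, and hence $V_dK=0$.*

**Proof.** Suppose that $K':=K\cap W_{d+1}^\perp\neq\{0\}$. No nonzero $S\succeq0$ with range in $K'$ is orthogonal to $V_d$. By separation, some $B\in V_d$ is positive definite on $K'$. Both $B$ and $\widehat X$ annihilate $W_{d+1}$. For small $t>0$, a Schur complement shows that $\widehat X+tB$ is positive definite on $W_{d+1}^\perp=\operatorname{range}\widehat X\oplus K'$. It is then a solution of larger rank than $\widehat X$, a contradiction. $\square$

**Proposition 2.2** *On each bounded subset of $\mathcal S^n_+$ there is a constant $C$ such that*

$$\operatorname{dist}(X,\mathcal X)\le C\operatorname{dist}(X,\mathcal L)^{2^{-d}}.$$

**Proof.** Put $\eta_j:=\operatorname{dist}(X,\widehat X+V_j)$. Since $S_j$ is orthogonal to $\widehat X+V_{j-1}$,

$$\|XS_j^{1/2}\|^2\le\|X\|\langle S_j,X\rangle\le C\eta_{j-1}.$$

If $\widehat X+B$ is the projection of $X$ onto $\widehat X+V_{j-1}$, it follows that $\|BS_j^{1/2}\|\le C\eta_{j-1}^{1/2}$. The kernel of the linear map $B\mapsto BS_j^{1/2}$ on $V_{j-1}$ is $V_j$. Therefore $\eta_j\le C\eta_{j-1}^{1/2}$, and so $\eta_d\le C\eta_0^{2^{-d}}$.

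Let $Y$ be the projection of $X$ onto $\widehat X+V_d$. Then $YK=0$ and $Y\succeq-\eta_dI$. Let $\lambda$ be the least positive eigenvalue of $\widehat X$, and put $\tau:=\eta_d/\lambda$. The matrix $(Y+\tau\widehat X)/(1+\tau)$ lies in $\mathcal X$ and is within $C\eta_d$ of $X$. $\square$

### 2.2 The KKT Residual and the Augmented Lagrangian Step

One exact step of the method of [9], from $(y,Z)$ with penalty $\sigma>0$, selects any minimizer $X^+$ of the convex function

$$\tfrac12\|H\circ(X-G)\|^2+\tfrac1{2\sigma}\|y+\sigma(e-\operatorname{diag}X)\|^2+\tfrac1{2\sigma}\|(Z-\sigma X)_+\|^2 .$$

It then sets $y^+:=y+\sigma(e-\operatorname{diag}X^+)$ and $Z^+:=(Z-\sigma X^+)_+$. With these formulas, $X^+$ is a minimizer if and only if

$$\mathcal Q(X^+-G)-\operatorname{Diag}(y^+)-Z^+=0.\tag{6}$$

A simple way to restore the hypothesis of [9] is to replace every off-diagonal zero of $H$ by some $\delta>0$. We write $X_\delta$ for the unique solution of the resulting problem.

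**Theorem 2.3** *Let problem (1) have depth $d$, and put $\gamma_d:=1/(2^{d+1}-1)$. There is a constant $C=C(G,H)$ with the following properties.*

*(a) If $\varepsilon:=\|F(X,y,Z)\|\le1/4$, then*

$$\operatorname{dist}(X,\mathcal X)+\|y-\bar y\|+\|Z-\overline Z\|\le C\varepsilon^{\gamma_d}.$$

*(b) If an exact step satisfies $\varepsilon:=\|(y^+,Z^+)-(y,Z)\|/\sigma\le1/4$, then $\operatorname{dist}(X^+,\mathcal X)\le C\varepsilon^{2^{-d}}$.*

*(c) For every $\delta>0$, $\operatorname{dist}(X_\delta,\mathcal X)\le C\delta^{2\gamma_d}$.*

**Proof.** In case (a), put $(X',y',Z'):=((X-Z)_+,\,y,\,(Z-X)_+)$. Then $X'-X=Z'-Z$ has norm at most $\varepsilon$. In case (b), put $(X',y',Z'):=(X^++(Z^+-Z)/\sigma,\,y^+,\,Z^+)$. In both cases

$$X',Z'\succeq0,\qquad Z'X'=0,\qquad\|\operatorname{diag}(X')-e\|\le2\varepsilon,$$

and $R:=\mathcal Q(X'-G)-\operatorname{Diag}(y')-Z'$ satisfies $\|R\|\le C\varepsilon$. In particular, $X'$ is bounded and $X'_{ii}\ge1/2$.

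Let $\overline X$ be the solution nearest to $X'$. Write $\Delta:=X'-\overline X$, $D:=\|\Delta\|$ and $h:=\|H\circ\Delta\|$. The diagonal of $Z'X'=0$ reads

$$y_i'X'_{ii}=\sum_jH_{ij}^2(X'_{ij}-G_{ij})X'_{ij}-(RX')_{ii}.$$

Comparison with (4) gives

$$\|y'-\bar y\|+\|Z'-\overline Z\|\le C(h+\varepsilon).\tag{7}$$

Next, take the inner product of $\mathcal Q(\Delta)=R+\operatorname{Diag}(y'-\bar y)+Z'-\overline Z$ with $\Delta$. Since $\langle Z'-\overline Z,\Delta\rangle=-\langle Z',\overline X\rangle-\langle\overline Z,X'\rangle\le0$, we obtain

$$h^2\le\langle R,\Delta\rangle+C(h+\varepsilon)\|\operatorname{diag}\Delta\|.\tag{8}$$

Proposition 2.2 gives

$$D^{2^d}\le C(h+\|\operatorname{diag}\Delta\|).\tag{9}$$

For (a), use $h\le CD$ and $\|\operatorname{diag}\Delta\|\le\min\{2\varepsilon,D\}$. Then (8) yields $h^2\le C\varepsilon D$, and (9) yields $D^{2^{d+1}}\le C\varepsilon D$. Thus $D\le C\varepsilon^{\gamma_d}$, and (7) bounds the multipliers.

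For (b), equation (6) gives $R=\mathcal Q(X'-X^+)$, so that $\langle R,\Delta\rangle\le C\varepsilon h$. Now (8) yields $h\le C\varepsilon$, and (9) gives the assertion.

For (c), the matrix $X_\delta$ and its multipliers satisfy $\|F\|\le C\delta^2$, where $F$ belongs to the original problem. So (a) applies for small $\delta$. For the remaining $\delta$, use the boundedness of the feasible set. $\square$

## 3 Upper Bounds on the Depth

### 3.1 The Bound in Terms of the Order

**Proposition 3.1** *Every problem (1) has depth $d\le\max\{1,n-3\}$.*

**Proof.** Let $r:=\operatorname{rank}\widehat X$. By (5), $d\le n-r$, so we may assume that $r\le2$ and $d\ge2$. Write $\widehat X=PP^T$, where $P$ has unit rows $p_i\in\mathbb R^r$. Let $\Gamma$ be the graph of the off-diagonal pairs with positive weight. If $ij$ is an edge of $\Gamma$ and $p_i=\pm p_j$, then $w:=e_i\mp e_j$ satisfies $ww^T\in\mathcal K_1$, so $w\in W_1$.

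Setting to zero the entries of $\widehat X$ between different components of $\Gamma$ gives another solution. Hence $r$ is at least the sum of the ranks of the diagonal blocks of $\widehat X$ indexed by these components. If all those ranks were one, the vectors $w$ above would span a space of dimension at least $n-r$. This would give $W_1=K$ and $d\le1$. Therefore $\Gamma$ is connected and $r=2$.

It remains to exclude $d=n-2$. In that case $W_d=K$, and $W_{d-1}$ is a hyperplane in $K$. Any $B\in V_{d-1}$ annihilates $W_{d-1}$ and is orthogonal to $S_d$, so its quadratic form vanishes on $K$. Thus $B=PU^T+UP^T$ for some $U$ with rows $u_i$. Let $J$ be the rotation through $\pi/2$. Since $B_{ii}=0$, we have $u_i=a_iJp_i$ for scalars $a_i$, and

$$B_{ij}=(a_j-a_i)\,p_i^TJp_j .$$

On an edge of $\Gamma$ with $p_i\ne\pm p_j$, this gives $a_i=a_j$. On an edge with $p_i=\pm p_j$, the equation $0=B(e_i\mp e_j)=P(u_i\mp u_j)$ gives the same conclusion. All $a_i$ are therefore equal, and $B=0$. So $V_{d-1}=\{0\}$, contrary to (5). $\square$

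### 3.2 The Bound in Terms of the Number of Zero Weights

The chain (5) gives $d\le m$ at once. The improvement starts from a restriction on the steps that remove only one dimension.

**Lemma 3.2** *Suppose that $j\ge1$, $W_{j+1}\ne W_j$ and $\dim V_{j-1}-\dim V_j=1$. Then every $B\in V_{j-1}\setminus V_j$ has rank at least three.*

**Proof.** We have $V_{j-1}=V_j\oplus\mathbb RB$, and no member of $\mathcal K_j$ has range $W_{j+1}$.

Suppose that $u^TBw\ne0$ for some $u\in W_{j+1}$ and $w\in W_j$. The matrix

$$S:=S_{j+1}+t(uw^T+wu^T)+\lambda S_j$$

is orthogonal to $V_j$, and one choice of $t$ makes it orthogonal to $B$ for all $\lambda$. On $W_{j+1}\cap W_j^\perp$ its quadratic form is that of $S_{j+1}$. Hence it is positive definite on $W_{j+1}$ for large $\lambda$. Then $S\in\mathcal K_j$ has range $W_{j+1}$, which is impossible. We conclude that $BW_j\perp W_{j+1}$.

Choose $w\in W_j$ with $x:=Bw\ne0$. Then $x\perp W_{j+1}$, and in particular $x\perp w$. Suppose that $\operatorname{rank}B\le2$. Then $B=a\,xx^T+b\,(xz^T+zx^T)+c\,zz^T$ for some $z$ independent of $x$. The equation $Bw=x$ forces $z^Tw\neq0$ and $c=0$. Hence $\langle S_{j+1},B\rangle=0$ and $S_{j+1}\in\mathcal K_j$, which is again impossible. $\square$

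The space $V_0$ is spanned by matrices of rank two, but the later spaces need not be. So Lemma 3.2 does not show that each step removes two dimensions. We shall use a potential to show that the steps of Lemma 3.2 are offset by earlier steps that remove more than two.

For a subspace $V\subseteq\mathcal S^n$, let $R(V)$ be the sum of the ranges of its members. Put

$$\rho(V):=\dim R(V),\qquad Vw:=\{Bw\mid B\in V\},\qquad V_w:=\{B\in V\mid Bw=0\}.$$

Note that $Vw=0$ if and only if $R(V)\perp w$.

For subspaces $Y,Y'\subseteq\mathbb R^n$, let $Y\cdot Y'$ be the span of the matrices $E(u,v):=uv^T+vu^T$ with $u\in Y$ and $v\in Y'$. In this notation a vector stands for the line that it spans. Suppose that $Y\cap Y'=\{0\}$. Each $B\in Y\cdot Y'$ is then uniquely $M+M^T$, with the columns of $M$ in $Y$ and its rows in $Y'$. The range of $B$ is the direct sum of the column and row spaces of $M$, so its rank is even. Consequently, for $V\subseteq Y\cdot Y'$,

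$$R(V)=(R(V)\cap Y)\oplus(R(V)\cap Y').\tag{10}$$

Moreover, some $Bw$ with $B\in V$ has a nonzero $Y$-component exactly when $w\not\perp R(V)\cap Y'$.

**Definition 3.3** A *presentation* of $V$ consists of the following data.

- A family of linearly independent subspaces $N_\alpha\subseteq\mathbb R^n$, called *nodes*. Each is labelled as a *vertex* or a *cluster*. A vertex must be a line, while a cluster may have any dimension.
- A decomposition $V=\bigoplus_iV^i$ into nonzero subspaces, called *blocks*. Each block has two *ends* $\alpha,\beta$ with $V^i\subseteq N_\alpha\cdot N_\beta$. The case $\alpha=\beta$, a *loop*, is allowed only at a cluster. Different blocks may have the same ends.

Blocks are named and priced according to their ends:

| Ends | Name | Cost |
|---|---|---|
| two vertices | edge | $0$ |
| a vertex (the *centre*) and a cluster | star | $1$ |
| two clusters, possibly equal | piece | $\rho(V^i)+1$ |

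An *island* is a connected component of the multigraph formed by the clusters and the pieces. Its *balance* is the total cost of the stars and pieces at its clusters, minus twice the number of its clusters. The *potential* of the presentation is the sum of the positive balances.

**Lemma 3.4** *(i) Every balance is at least $-2$. An island of negative balance is either one cluster with no loop and at most one star, or two clusters whose only block is a piece with $\rho=2$.*

*(ii) If a piece contains a matrix of rank at least three, then its island has positive balance.*

*(iii) Replacing a block by a subspace, and discarding it if it becomes zero, does not increase the potential. If the block is a piece in an island of positive balance and its $\rho$ decreases, then the potential falls by at least one.*

**Proof.** A loop costs at least $2$, and any other piece costs at least $3$. By taking a spanning tree, we see that an island with $k$ clusters has balance at least $3(k-1)-2k=k-3$. Inspection of $k=1,2$ gives (i).

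The piece in (ii) costs at least $4$ if it is a loop, and at least $5$ otherwise. The balance is at least $k+1$ in the first case, and at least $k-1\ge1$ in the second.

Part (iii) is immediate unless a discarded piece splits an island of balance $b$ into islands of balances $b_1$ and $b_2$. In that case $b\ge b_1+b_2+3$ and $b_1,b_2\ge-2$. Hence $\max\{b_1,0\}+\max\{b_2,0\}\le\max\{b-1,0\}$. $\square$

The next proposition is the central step. It is proved in Section 3.3.

**Proposition 3.5** *Let $V$ have a presentation of potential $\Phi$, and let $w\in\mathbb R^n$ satisfy $q:=\dim Vw\ge1$. Put $\omega:=1$ if $q=1$ and some $B\in V$ of rank at most two has $Bw\ne0$. Put $\omega:=2$ otherwise. Then $V_w$ has a presentation of potential at most $\Phi+q-\omega$.*

**Theorem 3.6** *Every problem (1) has depth $d\le\lceil m/2\rceil$.*

**Proof.** Assume that $d\ge1$. The coordinate axes, taken as vertices, and the $m$ zero-weight pairs, taken as edges, form a presentation of $V_0$ with potential zero.

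Pass from $V_{j-1}$ to $V_j$ by imposing $Bw=0$ for the vectors $w$ of a basis of $W_j$, one at a time. Ignore the vectors that leave the current space unchanged, and apply Proposition 3.5 to the others. Over $j=1,\dots,d$, the numbers $q$ add up to $\dim V_0-\dim V_d\le m$. Potentials are nonnegative, so the numbers $\omega$ also add up to at most $m$.

Each passage contributes at least one to the latter sum. It contributes exactly one only if $\dim V_{j-1}-\dim V_j=1$ and $V_{j-1}\setminus V_j$ contains a matrix of rank at most two. Lemma 3.2 excludes this for $j<d$. Hence $2(d-1)+1\le m$. $\square$

### 3.3 Proof of Proposition 3.5

For an end $\alpha$ of block $i$, put $R^i_\alpha:=R(V^i)\cap N_\alpha$. We say that the block is *seen at* $\alpha$ if $w\not\perp R^i_\alpha$. A node is *touched* if some block is seen at it. At a touched vertex, every incident block is seen. A block is *active* if it is seen at some end, that is, if $V^iw\ne0$.

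Call the case $q=1$, $\omega=2$ *critical*. In all other cases $q-\omega\ge0$. In the critical case every active block contains a matrix of rank at least three. It is therefore a piece, and its island has positive balance by Lemma 3.4(ii).

**Step 1: pruning.** Replace each block by the projection of $V_w$ onto it along the other blocks. This gives a presentation of a space $V'$ with $V_w\subseteq V'\subseteq V$, and its potential is at most $\Phi$.

If $V'=V_w$, we are done outside the critical case. In the critical case, shrink an active block first. Its range becomes orthogonal to $w$, so its $\rho$ decreases, and Lemma 3.4(iii) supplies the required unit.

If $V_w\ne V'\ne V$, the numbers $q'$ and $\omega'$ of $V'$ satisfy $q'-\omega'\le q-2\le q-\omega$. It then suffices to prove the proposition for $V'$. We may therefore assume that

$$V_w\text{ projects onto every block.}\tag{11}$$

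**Step 2: normalization.** Suppose that exactly one block is seen at a cluster $\alpha$, and that this block is a star $v\cdot Y$. Choose $z\in Y$ with $w^Tz\ne0$. Replace $N_\alpha$ by the cluster $N_\alpha\cap w^\perp$ and a new vertex $z$. Split the star into the edge $v\cdot z$ and the star $v\cdot(Y\cap w^\perp)$, discarding the latter if it is zero. The potential does not increase. Do this at every such cluster.

Next remove the islands of negative balance, using Lemma 3.4(i). A cluster without blocks is deleted. A cluster whose only block is $v\cdot Y$ is replaced by vertices forming a basis of $Y$, and the star splits into edges. Two clusters whose only block is $\mathbb RE(u,v)$ are replaced by the vertices $u$ and $v$. The potential is unchanged.

Blocks have only been split or relabelled, so (11) persists. In addition:

- (N1) All balances are nonnegative.
- (N2) If only stars are seen at a touched cluster, then at least two are seen there.

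**Step 3: the new presentation.** An active block is *one-sided* if it is not a loop and is seen at only one end. That end is its *tail* and the other is its *head*. The space $V^iw$ then lies in the head. All other active blocks, including active loops, are *two-sided*.

Consider the multigraph formed by all nodes and the two-sided blocks. For a connected component $\mathcal C$, let $V^{\mathcal C}$ be the sum of its two-sided blocks and of the one-sided blocks with head in $\mathcal C$. Let $\operatorname{cost}(\mathcal C)$ be their total cost, and put $q_{\mathcal C}:=\dim V^{\mathcal C}w$. Since $V^{\mathcal C}w\subseteq\bigoplus_{\alpha\in\mathcal C}N_\alpha$, we have $q=\sum q_{\mathcal C}$. For the same reason, $V_w$ is the direct sum of the inactive blocks and the spaces $(V^{\mathcal C})_w$. We disregard components with $V^{\mathcal C}=0$. For the others, $(V^{\mathcal C})_w\ne0$ by (11).

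Let $N$ be the sum of the touched nodes. Replace all of them by the single cluster $N_*:=N\cap w^\perp$, and keep the other nodes. An inactive block has no touched vertex as an end, and its range at a touched cluster lies in $N_*$. It therefore remains a block of the same cost. Each $(V^{\mathcal C})_w$ becomes one new block, as follows.

*Case A: $\mathcal C$ is a single vertex $v$.* This vertex is a head, so it is untouched. We have $V^{\mathcal C}=v\cdot Y$ with $Y\subseteq N$, and the new block is the star $v\cdot(Y\cap w^\perp)$. Its cost is

$$1=q_{\mathcal C}=q_{\mathcal C}+\operatorname{cost}(\mathcal C)-\#\{\text{stars in }V^{\mathcal C}\}.\tag{12}$$

*Case B: all other components.* If $\mathcal C$ is a single untouched cluster, then by (10) the new block is a piece joining that cluster to $N_*$. Otherwise all nodes of $\mathcal C$ are touched, and the new block is a loop at $N_*$. Let $p_{\mathcal C}$ be the number of one-sided pieces in $V^{\mathcal C}$. Let $k_{\mathcal C}$ be the number of clusters of $\mathcal C$ that are incident with a two-sided block. We prove in Step 5 that

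$$\rho\big((V^{\mathcal C})_w\big)+1\le q_{\mathcal C}+\operatorname{cost}(\mathcal C)-2p_{\mathcal C}-2k_{\mathcal C}.\tag{13}$$

**Step 4: the new potential.** By (N2), every touched cluster is incident with a two-sided block, or is the tail of a one-sided piece, or is the tail of two one-sided stars. The subtracted terms in (12) and (13) therefore total at least two for each touched cluster. The touched clusters disappear, and one cluster is created. Hence the sum of all balances increases by at most $q-2$.

If an untouched cluster is an end of an active block, a new piece joins it to $N_*$. So every new island that avoids $N_*$ is an old island with the same blocks, all inactive. Let $b$ be the total balance of the remaining old islands. The island of $N_*$ has balance at most $b+q-2$. By (N1), $b\ge0$ and the potential changes by at most

$$\max\{b+q-2,0\}-b=\max\{q-2,-b\}.$$

Outside the critical case this is at most $q-\omega$. In the critical case $b\ge1$, since an active block lies in an island of positive balance. The change is then at most $-1=q-\omega$. It remains to prove (13).

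**Step 5: proof of (13).** We may assume that the tails of the one-sided blocks of $V^{\mathcal C}$ are distinct nodes outside $\mathcal C$. To arrange this, enlarge $\mathbb R^n$ by an independent copy of the tail range of each such block, and attach the block to its copy. Let $\pi$ be the natural map back to $\mathbb R^n$, and replace $w$ by $\pi^Tw$. The vectors $Bw$ are unchanged, and so are $q_{\mathcal C}$, the costs and (11). The original space $(V^{\mathcal C})_w$ is the image of the new one under $B\mapsto\pi B\pi^T$, so its $\rho$ is no larger.

Put $T:=R(V^{\mathcal C})$. Let $\Xi$ be the space of linear functionals on $T$ that vanish on $V^{\mathcal C}w$, so that $\dim T=q_{\mathcal C}+\dim\Xi$. Set $\chi:=1$ if $\mathcal C$ has a two-sided block and is bipartite (in particular, has no loops). Set $\chi:=0$ otherwise. Then

$$\rho\big((V^{\mathcal C})_w\big)\le\dim T-1-\chi .$$

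Indeed, the range in question is orthogonal to $w$, whereas $T$ is not. If $\chi=1$, colour $\mathcal C$ and the tails properly with two colours. This gives $T=T_1\oplus T_2$ with $V^{\mathcal C}\subseteq T_1\cdot T_2$, and $w$ is orthogonal to neither summand. By (10), a dimension is lost in each.

It is thus enough to show that

$$\dim\Xi\le\operatorname{cost}(\mathcal C)-2p_{\mathcal C}-2k_{\mathcal C}+\chi.\tag{14}$$

We impose at most this many linear conditions on $\xi\in\Xi$ and deduce that $\xi=0$.

*(a) One-sided blocks.* For a one-sided piece, $\xi$ already vanishes on the nonzero subspace $V^iw$ of $R(V^i)$. Hence $\rho(V^i)-1$ conditions, two fewer than its cost, make $\xi$ vanish on $R(V^i)$. In Case B no head is a vertex, because every vertex of $\mathcal C$ is touched. The other one-sided blocks are therefore stars $v\cdot Y$ with $V^iw=Y$, and the single condition $\xi(v)=0$ deals with each. If there are no two-sided blocks, this proves (14). Assume from now on that there are some.

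*(b) Relations at the nodes.* Scale the generator $v$ of every vertex of $\mathcal C$ so that $w^Tv=1$. Since $\xi$ vanishes on each $V^iw$, the two-sided edges $u\cdot v$ and stars $v\cdot Y$ give

$$\xi(u)=-\xi(v),\qquad\qquad \xi(x)=-(w^Tx)\,\xi(v)\quad(x\in Y).\tag{15}$$

For $B=\sum B_i\in(V^{\mathcal C})_w$, let $u_{i\alpha}$ be the $N_\alpha$-component of $B_iw$. For each two-sided block $i$ and each of its ends $\alpha$, this is a nonzero linear function of $B$, by (11). Fix $B$ so that all these vectors are nonzero.

Now take the $N_\alpha$-component of $Bw=0$ at a cluster $\alpha\in\mathcal C$. The terms from one-sided blocks are annihilated by both $\xi$ and $w$. Summing over the two-sided blocks at $\alpha$, we get

$$\sum_i\xi(u_{i\alpha})=0,\qquad\sum_iw^Tu_{i\alpha}=0.\tag{16}$$

For a two-sided star at $\alpha$ with centre $v_i$, we have $B_i=E(v_i,u_{i\alpha})$. The component of $B_iw$ at the centre is $f_iv_i$, where $f_i:=w^Tu_{i\alpha}$. Thus $f_i\ne0$, and $\xi(u_{i\alpha})=-f_i\,\xi(v_i)$ by (15).

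*(c) Clusters without a two-sided piece.* Let such a cluster carry $h\ge1$ two-sided stars, with centres $v_1,\dots,v_h$, not necessarily distinct. By (16), $\sum f_i\,\xi(v_i)=0$ and $\sum f_i=0$. Hence $h\ge2$, and the $h-2$ conditions $\xi(v_1)=\dots=\xi(v_{h-1})$ force all $h$ values to agree. Impose them. Their number is the cost of these stars minus two.

*(d) The other clusters.* These fall into connected components under the two-sided pieces. Consider one such component, with $k$ clusters, $p\ge\max\{1,k-1\}$ two-sided pieces and $h$ two-sided stars. Let $\kappa$ be the total cost of these blocks.

Record the restriction of $\xi$ to the range of each of the $p$ pieces, and the number $\xi(u_{i\alpha})$ for each of the $h$ stars. The restriction to $R(V^i)$ vanishes at $B_iw\neq0$. Treating the restrictions and the numbers as independent, we see that the record lies in a product space of dimension

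$$\sum(\rho(V^i)-1)+h=\kappa-2p.$$

The record also satisfies the first equation of (16) at each of the $k$ clusters. A loop contributes zero to these equations. A piece with ends $\alpha\ne\beta$ contributes the variable $\xi(u_{i\alpha})=-\xi(u_{i\beta})$. This variable is free in the product space, because $u_{i\alpha}$ and $u_{i\beta}$ are independent. Each star contributes its own variable to one equation. The coefficient matrix is thus the incidence matrix of a connected directed graph, together with $h$ unit columns. Its rank is $k-\iota$, where $\iota=1$ if $h=0$ and $\iota=0$ otherwise.

Consequently $\kappa-2p-k+\iota$ conditions make the record vanish. Impose them. Their number is at most $\kappa-2k$ whenever $2p\ge k+\iota$. Since $p\ge\max\{1,k-1\}$, this inequality fails only for $(k,p,h)=(2,1,0)$, and then by one. In that exceptional case $\mathcal C$ consists of two clusters joined by a single piece, so $\chi=1$ covers the excess.

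*(e) The remaining freedom.* Now $\xi$ vanishes on the ranges of all pieces and all one-sided blocks of $V^{\mathcal C}$. By (15), it is determined by its values at the vertices of $\mathcal C$.

Label each vertex $v$ by $\xi(v)$. Label each cluster in (c) by the negative of the common value at the centres of its stars, and label each cluster in (d) by zero. The centres of the stars in (d) have value zero, since $f_i\ne0$. So the two ends of every two-sided block have opposite labels.

Since $\mathcal C$ is connected, all labels vanish if (d) occurs or if $\mathcal C$ is not bipartite. Otherwise $\chi=1$ has not yet been used, and one further condition makes all labels vanish. In every case $\xi=0$. This proves (14), and with it Proposition 3.5. $\square$

## 4 Extremal Examples

### 4.1 Two Constructions

Fix an integer $d\ge1$. In both examples $H$ has zero diagonal and entries in $\{0,1\}$, and the following property holds.

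**(P)** The matrix $G$ is a correlation matrix and is the only solution of (1). There are a zero-weight pair $\{k,l\}$ with $G_{kl}<1$, a constant $\mu>0$, and correlation matrices $X(t)$ such that, for small $t>0$,

$$\|X(t)-G\|=O(t),\qquad\|H\circ(X(t)-G)\|=O(t^{2^d}),\qquad X_{kl}(t)-G_{kl}\ge\mu t .$$

**Example 4.1** ($m=2d-1$.) Let $n=4d+2$. Name the standard unit vectors of $\mathbb R^n$, and their indices,

$$a_j,\ b_j\ \ (0\le j\le d),\qquad c_j\ \ (0\le j<d),\qquad z_j\ \ (1\le j\le d).$$

For $1\le j\le d$ put

$$w_j:=a_{j-1}+b_{j-1}+c_{j-1}+a_j-2z_j .$$

The vectors $a_j,b_j,c_j,w_j$ form a basis. Let $G$ be the matrix of the symmetric bilinear form for which the $a_j,b_j,c_j$ are orthonormal and $Gw_j=0$. It is a correlation matrix with entries in $\{0,\frac14,\frac12,1\}$. Give weight zero to the pairs

$$\{a_j,b_j\}\ \ (1\le j\le d),\qquad\{z_j,c_j\}\ \ (1\le j<d),$$

and weight one to all other off-diagonal pairs.

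Let $X=G+B$ be a solution, so that $B\in V_0$. Suppose that $B_{a_{j-1}b_{j-1}}=0$, as is true for $j=1$. No other pair within the support of $w_j$ has weight zero, so $w_j^TXw_j=0$. Hence $Bw_j=Xw_j=0$. The $b_j$-coordinate of this equation gives $B_{a_jb_j}=0$. For $j<d$, the $c_j$-coordinate gives $B_{z_jc_j}=0$. By induction, $X=G$.

For $0<t\le1$, put $x_j:=\frac14t^{2^{d-j}}$ and

$$X(t):=G+\sum_{j=0}^dx_jE(a_j,b_j)+\frac12\sum_{j=1}^{d-1}x_jE(z_j,c_j).$$

This matrix has unit diagonal. We check that it is positive semidefinite. With the convention $c_d=z_0=0$,

$$X(t)w_j=f_j+g_j+\tfrac12x_{j-1}z_{j-1},\qquad f_j:=x_{j-1}(a_{j-1}+b_{j-1}),\quad g_j:=x_j(b_j-c_j).$$

It follows that $w_j^TX(t)w_j=2x_{j-1}>0$ and that $w_i^TX(t)w_j=0$ for $i\ne j$. In the above basis, the Schur complement of this diagonal block is

$$\Sigma=I+\sum_{j=0}^dx_jE(a_j,b_j)-\sum_{j=1}^d\frac{(f_j+g_j)(f_j+g_j)^T}{2x_{j-1}},$$

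acting on the span of the $a_j,b_j,c_j$. Using $(f+g)(f+g)^T\preceq2ff^T+2gg^T$, $x_j^2/x_{j-1}=\frac14$ and $x_j\le\frac14$, we find

$$\Sigma\succeq I-\sum_{j=0}^dx_j(a_ja_j^T+b_jb_j^T)-\frac14\sum_{j=1}^d(b_j-c_j)(b_j-c_j)^T\succeq\frac14I .$$

Thus $X(t)$ is a correlation matrix. The only weighted pair at which it differs from $G$ is $\{a_0,b_0\}$. So (P) holds with $\{k,l\}=\{a_d,b_d\}$. In fact,

$$\|F(X(t),0,0)\|=\frac{\sqrt2}{4}\,t^{2^d},\qquad X_{kl}(t)-G_{kl}=\frac t4 .$$

The choice $d=6$, $t=1/2$ gives the figures quoted in the introduction.

The second example repeatedly places a point on a segment determined by earlier points. Iterated constructions of this kind are familiar from rigidity theory [2, 11]. Here each new point produces a further square root.

**Example 4.2** ($n=d+3$.) Let $g_1,g_2,p_0$ be the standard basis of $\mathbb R^3$. Put $g_{j+2}:=g_j$ and

$$p_j:=\frac{p_{j-1}+g_j}{\|p_{j-1}+g_j\|},\qquad1\le j\le d .$$

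Each $p_j$ has a positive third coordinate, so $g_1,g_2,p_j$ are independent. Let $G$ be the Gram matrix of $g_1,g_2,p_0,\dots,p_d$. Give weight one to the three pairs within $\{g_1,g_2,p_0\}$, and to the pairs $\{p_j,p_{j-1}\}$ and $\{p_j,g_j\}$ for $1\le j\le d$. All other weights are zero.

In a Gram representation of any solution, the first three vectors are orthonormal. Once $p_{j-1}$ is determined, the two prescribed inner products determine the projection of the next vector onto $\operatorname{span}\{p_{j-1},g_j\}$. This projection is $p_j$, which already has length one. Hence $G$ is the only solution.

Put $t_j:=t^{2^{d-j}}$ and $p_0(t):=(t_0,0,\sqrt{1-t_0^2})$. We construct unit vectors $p_j(t)$ such that, for some $\mu_j>0$ and all small $t$,

$$\|p_j(t)-p_j\|=O(t_j),\qquad\langle p_j(t)-p_j,\,g_{j+1}\rangle\ge\mu_jt_j.\tag{17}$$

This holds for $j=0$. Given $p_{j-1}(t)$, let $x:=\langle p_{j-1}(t),g_j\rangle$ and $\bar x:=\langle p_{j-1},g_j\rangle$. By (17), $x-\bar x$ lies between two positive multiples of $t_{j-1}=t_j^2$. Let $\nu$ be the unit normal to $p_{j-1}(t)$ and $g_j$ with $\langle\nu,g_{j+1}\rangle>0$. By independence, this inner product stays away from zero as $t\to0$. Define

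$$p_j(t):=\sqrt{\frac{1+\bar x}{2}}\;\frac{p_{j-1}(t)+g_j}{1+x}+\sqrt{\frac{x-\bar x}{1+x}}\;\nu .$$

This is a unit vector. Its inner products with $p_{j-1}(t)$ and $g_j$ both equal the prescribed value $\sqrt{(1+\bar x)/2}$. The first summand is $p_j+O(t_j^2)$, so (17) follows.

Let $X(t)$ be the Gram matrix of $g_1,g_2,p_0(t),\dots,p_d(t)$. Among the weighted pairs only $\{p_0,g_1\}$ has changed, by $t^{2^d}$. Hence (P) holds with $\{k,l\}=\{p_d,g_{d+1}\}$.

### 4.2 The Optimal Exponents

**Theorem 4.3** *Consider either of the following classes of problems (1) with nonnegative weights:*

- *all problems, of any order, with at most $m\ge1$ off-diagonal zero-weight pairs, in which case put $d:=\lceil m/2\rceil$;*
- *all problems of order $n\ge4$, in which case put $d:=n-3$.*

*Every problem in the class satisfies the estimates of Proposition 2.2 and Theorem 2.3(a), (b), (c), with the respective exponents*

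$$2^{-d},\qquad\frac1{2^{d+1}-1},\qquad2^{-d},\qquad\frac2{2^{d+1}-1}$$

*and with constants depending on the data. None of these exponents can be increased for the class. This remains true if $H$ is required to have entries in $\{0,1\}$, and $G$ to have unit diagonal and entries in $[-1,1]$.*

**Proof.** The estimates follow from Section 2, Proposition 3.1 and Theorem 3.6. For optimality, take Example 4.1 in the first class and Example 4.2 in the second. Property (P) settles Proposition 2.2 directly. Put $E:=E(e_k,e_l)$.

(a) For small $\varepsilon>0$, let $X^\varepsilon$ minimize

$$\tfrac12\|H\circ(X-G)\|^2-\varepsilon\langle E,X-G\rangle\tag{18}$$

over the correlation matrices. Together with its multipliers, it satisfies $F=(\varepsilon E,0,0)$. Take $t:=\theta\varepsilon^{\gamma_d}$, so that $t^{2^{d+1}}=\theta^{1/\gamma_d}\varepsilon t$. For a sufficiently small fixed $\theta>0$, the value of (18) at $X(t)$ is at most

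$$C\theta^{1/\gamma_d}\varepsilon t-2\mu\varepsilon t\le-\mu\varepsilon t .$$

The first term of (18) is nonnegative. Hence $\langle E,X^\varepsilon-G\rangle\ge\mu\theta\varepsilon^{\gamma_d}$, while $\|F\|=\sqrt2\,\varepsilon$.

(b) Let $\Pi$ be the orthogonal projection onto $V_0$. Put $\eta:=\|H\circ(X(t)-G)\|$ and

$$X^+:=G+\Pi(X(t)-G)+\eta I .$$

The matrix $X^+-\eta I$ is at distance $\eta$ from $X(t)$, so $X^+\succeq0$. For any $\sigma>0$, take $(y,Z):=(\sigma\eta e,0)$. Then $y^+=0$ and $Z^+=0$. Since $H\circ(X^+-G)=0$, equation (6) holds, and this is an exact step. It has $\varepsilon=\sqrt n\,\eta=O(t^{2^d})$ and $\|X^+-G\|\ge\mu t$.

(c) Change the target to $G+\lambda E$, where $\lambda:=1-G_{kl}>0$. Only a zero-weight pair is affected, so $G$ is still the unique solution. Now replace the off-diagonal zero weights by $\delta$, and put $\varepsilon:=\lambda\delta^2$. Up to a constant, the new objective is (18) plus $\frac12\delta^2\|\Pi(X-G)\|^2$. The added term is nonnegative, and it is $O(\varepsilon t^2)$ at $X(t)$. The comparison used in (a) therefore bounds $\langle E,X_\delta-G\rangle$ below by a positive multiple of $\delta^{2\gamma_d}$ for small $\delta$. $\square$

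Three remarks are in order.

(i) By (3), both examples have singularity degree at least $d$. In Example 4.2, the sets $\{g_1,g_2,p_{j-1},p_j\}$ form a tree decomposition of width three of the graph of positive weights. This gives the improvement of [11, Cor. 7.2] stated in the introduction.

(ii) A feasible completion problem with unit diagonal and $m$ unspecified pairs has singularity degree $s\le\lfloor m/2\rfloor+1$. Indeed, $V_{j-1}^\perp=V_0^\perp+W_{j-1}\cdot\mathbb R^n$. So $S_j$ agrees, as a form on $W_{j-1}^\perp$, with a matrix orthogonal to $\mathcal L$, and $s$ is at most the least $j$ with $W_j=K$. If $W_d=K$, then $s\le d\le\lceil m/2\rceil$. Otherwise $s\le d+1$, and Lemma 3.2 applies also at $j=d$, so the proof of Theorem 3.6 gives $2d\le m$. Example 4.1 attains this bound for every odd $m$.

(iii) The optimality of Theorem 2.3(b) concerns the one-step estimate, which for positive weights is [9, (26)]. It uses a particular starting multiplier and a particular minimizer of the subproblem. It is not a lower bound on the asymptotic rate of a given implementation.

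## 5 Conclusion

We have determined how far the error bound of Qi and Sun extends to nonnegative weights. In the worst case, a single zero weight lowers the exponent from $1$ to $1/3$, and every two further zero weights change an exponent $1/N$ to $1/(2N+1)$. No arrangement of the zeros does worse. A small KKT residual can therefore say very little about the unweighted correlations, and small positive weights can approximate zero weights very poorly.

The bounds in $m$ and in $n$ are attained by different families. We have not determined the best exponent when both parameters are prescribed at once.
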